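\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,url}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Rh}{R^{\rm h}}
\newcommand{\Rv}{R^{\rm v}}
\newcommand{\RMD}{\hat R_{\rm MD}}
\newcommand{\RPAV}{\hat R_{\rm PAV}}
\newcommand{\RB}{\hat R_{\rm B}}

\begin{document}

\begin{center}
{\bf \Large Minimax Estimation of \\[1mm] Receiver Operating Characteristic (ROC) Curves}

\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how accurately a receiver operating characteristic (ROC) curve can be estimated, in mean integrated squared error, from independent samples of $m$ controls and $n$ cases with continuously distributed features. Over all concave ROC curves, with no smoothness assumed, the minimax risk is asymptotic to
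\[
\max \left\{ \frac{1}{2m}, \ \frac{1}{8m} + \frac{3}{16n} \right\}
\]
as $m, n \to \infty$ at arbitrary relative speeds. The risks of the empirical ROC curve and of its concave minimum distance fit exceed this value by at most $1/(8m^2)$, at all sample sizes. We also find the constant when the area under the curve is confined to any interval of positive length. For the class of all concave curves, two controls per case is the asymptotically minimax design, and the concave hull misses the minimax risk by an asymptotic factor of at least $7/6$. Without concavity, and provided that $n/\sqrt m \to \infty$, the minimax risk is asymptotic to $1/(2\sqrt{\pi m})$, even if the curve is known to be a beta or a binormal curve. An explicit beta mixture attains this value, while the empirical ROC curve loses a factor of $\sqrt 2$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Physicians, weather forecasters and designers of classifiers rely on receiver operating characteristic (ROC) curves to judge how well a real-valued feature separates cases from controls. The curves are estimated from data, and so it matters how large the error can be, and whether a better method could reduce it.

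Gneiting and Vogel (2018, 2022) identify ROC curves with cumulative distribution functions (CDFs) on the unit interval and argue that fitted curves ought to be concave. They fit the CDFs $B_{\alpha,\beta}$ of beta distributions by minimizing the $L_2$-distance to the empirical curve, and they obtain a normal limit at the parametric rate for a fixed curve in a smooth parametric model. Here we ask how far this approach can be taken. We keep the $L_2$-distance, let the true curve range over an entire class, and compare with all possible estimators.

Specifically, we observe independent samples of $m$ controls from a CDF $F_0$ and $n$ cases from a CDF $F_1$. Both CDFs are continuous and otherwise unknown. The {\em placement value}\/ of a feature value $x$ is $1 - F_0(x)$ (Pepe 2003). The placement values $U_1, \ldots, U_m$ of the controls are standard uniform, and the CDF $R$ of the placement values $P_1, \ldots, P_n$ of the cases is the {\em ROC curve}. Jumps of $R$, including a value $R(0) > 0$, represent vertical edges. The area under the curve (AUC) is $\int_0^1 R(p) \dd p$. If $K_j$ controls exceed the $j$th case, the {\em empirical ROC curve}\/ is
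\[
\hat R(p) = \frac1n \sum_{j=1}^n \one\{K_j/m \le p\} \quad \mbox{for} \quad p \in [0,1].
\]
An {\em estimator}\/ $T$ is any jointly measurable function of the feature values and of $p$. It need not be based on ranks, and we may assume that it takes values in $[0,1]$. For a class $\cD$ of ROC curves, the {\em maximum risk}\/ of $T$ and the {\em minimax risk}\/ are
\[
r(T;\cD) = \sup_{(F_0,F_1) \,:\, R \in \cD} \E \, \|T - R\|^2
\qquad \mbox{and} \qquad
r^*(\cD) = \inf_T \, r(T;\cD),
\]
where $\|\cdot\|$ is the norm of $L_2[0,1]$. We write $a \sim b$ if $a/b \to 1$. Our main result is that the class $\cC$ of all concave ROC curves satisfies
\begin{equation} \label{eq:main}
r^*(\cC) \sim \max \left\{ \frac{1}{2m}, \ \frac{1}{8m} + \frac{3}{16n} \right\}
\quad \mbox{as} \quad \min\{m,n\} \to \infty.
\end{equation}
Thus concavity alone yields the parametric rate uniformly, even though the slope of $R$, which multiplies the sampling error of the controls, is unbounded. In contrast, we show that the two-parameter beta and binormal models do not yield this rate uniformly unless they are restricted.

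The closest earlier work is of three kinds. First, there is limit theory at a fixed curve, from Hsieh and Turnbull (1996) to Beare and Kaji (2026), who show for paired samples that the P--P process converges in $L_1[0,1]$ if and only if the curve is absolutely continuous. Hu et al.~(2022) prove consistency for a smooth estimator under concavity. These results are not uniform in the curve. Second, Hajek and Kang (2022) give a distribution-free, finite sample bound for the empirical curve and its concave hull in the L\'evy metric. For our risk it yields the order $m^{-1/2} + n^{-1/2}$, the square root of the order in \eqref{eq:main}. Third, there is the classical asymptotic minimax theory for a single CDF (Dvoretzky et al.~1956), which Kiefer and Wolfowitz (1976) and Millar (1979) extend to concave CDFs. It corresponds to a known $F_0$, and so it does not see the effects of the control sample that govern our results. We are not aware of an earlier determination of the rate or the constant in \eqref{eq:main}.

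In Section~\ref{sec:risk} we compute the risk of the empirical ROC curve and bound it under concavity. Section~\ref{sec:minimax} supplies the matching lower bound and turns to the design of studies, the concave hull, unrestricted models, and other norms. Section~\ref{sec:discussion} is a discussion, and the longer proofs are collected in Appendix~\ref{app}.

\section{The risk of the empirical ROC curve} \label{sec:risk}

Throughout, $P$ and $P'$ are independent with CDF $R$ and independent of the data, and
\[
J(R) = \int_0^1 R(p) \, (1 - R(p)) \dd p = \tfrac12 \, \E|P - P'|.
\]
If $Z$ and $Z'$ have CDF $S$ on the unit interval and $Z, Z', P, P'$ are independent, then
\begin{equation} \label{eq:energy}
\|S - R\|^2 = \E|Z - P| - \tfrac12 \, \E|Z - Z'| - \tfrac12 \, \E|P - P'|.
\end{equation}
This identity is well known (Baringhaus and Franz 2004, Gneiting and Raftery 2007).

\subsection{An exact formula}

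Let $G$ be the empirical CDF of $U_1, \ldots, U_m$, so that $K_j/m = G(P_j)$ almost surely. Define
\[
\kappa(p,q) = \E|G(p) - q| - |p - q| \quad \mbox{for} \quad p, q \in [0,1].
\]
By Jensen's inequality, $\kappa$ is nonnegative.

\begin{lemma} \label{le:exact}
For every ROC curve\/ $R$ and all\/ $m, n \ge 1$,
\[
\E \, \|\hat R - R\|^2 = \frac{J(R)}{n} + \E \, \kappa(P,P').
\]
\end{lemma}

\begin{proof}
As $G$ is nondecreasing and unbiased, $\E|G(p) - G(q)| = |p - q|$. Hence $\E|G(P_j) - G(P_l)| = 2J(R)$ for $j \ne l$. We apply \eqref{eq:energy} to $S = \hat R$, conditionally on the data, and take expectations to find that
\[
\E \, \|\hat R - R\|^2 = \E|G(P) - P'| - \left( 1 - \frac1n \right) J(R) - J(R).
\]
The claim follows because $2J(R) = \E|P - P'|$.
\end{proof}

\subsection{Concave ROC curves}

Two families of curves with straight edges play a special role. For $\delta \in (0,1]$ let
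\[
\Rh_\delta(p) = \min\{p/\delta, 1\} \qquad \mbox{and} \qquad \Rv_\delta(p) = 1 - \delta + \delta p,
\]
and let $\Rh_0 = \Rv_0 \equiv 1$. The former has a horizontal edge, the latter has a vertical edge, and both have AUC equal to $1 - \delta/2$. By Khinchine's representation of monotone densities, every concave ROC curve is a mixture of the curves $\Rh_\delta$, $\delta \in [0,1]$. Since $\E\,\kappa(P,P')$ and $J(R)$ are quadratic forms in the mixing measure, we can compare them one pair of components at a time.

\begin{theorem} \label{thm:upper}
For every concave ROC curve\/ $R$ and all\/ $m, n \ge 1$,
\[
\E \, \|\hat R - R\|^2 \le \frac{1}{2m} + \left( \frac1n - \frac2m \right) J(R) + \frac{1}{8m^2}.
\]
\end{theorem}

\begin{proof}
We begin with three integrals of $\kappa$. Since $\int_0^1 |x - q| \dd q = \frac12 - x(1-x)$ for $x \in [0,1]$,
\begin{equation} \label{eq:row}
\int_0^1 \kappa(p,q) \dd q = {\rm var} \, G(p) = \frac{p(1-p)}{m}.
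\end{equation}
Next let $W$ and $W'$ be standard uniform and independent of each other and of $G$. Then $G(W)$ is uniform on the grid $\{0, 1/m, \ldots, 1\}$. The function $q \mapsto \E|G(W) - q|$ is linear between grid points, and at $q = i/m$ it equals
\[
\frac{i(i+1) + (m-i)(m-i+1)}{2m(m+1)} = \frac12 - \frac{m}{m+1} \, q(1-q).
\]
Linear interpolation on the grid increases this quadratic by at most $1/(4m^2)$. Subtracting $\E|W - q| = \frac12 - q(1-q)$, we obtain
\begin{equation} \label{eq:column}
\int_0^1 \kappa(p,q) \dd p \le \frac{q(1-q)}{m} + \frac{1}{4m^2}.
\end{equation}
Finally, $\kappa(p,q) = 2 \, \E(q - G(p))_+$ if $q \le p$. For $p \ge a$ it follows that
\begin{equation} \label{eq:tail}
\int_0^a \kappa(p,q) \dd q = \E(a - G(p))_+^2 \le \E(a - G(a))^2 \le \frac am.
\end{equation}

Now let $\Lambda(a,b) = m \int_0^a \int_0^b \kappa(p,q) \dd q \dd p$ and $u(a) = a^2/2 - a^3/3$. If $0 < a \le b \le 1$, then
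\[
\Lambda(a,b) \le u(a), \qquad
\Lambda(b,a) \le u(a) + \frac{a}{4m}, \qquad
\Lambda(b,a) \le u(a) + a(b-a).
\]
The first two inequalities follow from \eqref{eq:row} and \eqref{eq:column}, as $\kappa \ge 0$. The third follows from $\Lambda(a,a) \le u(a)$ and \eqref{eq:tail}. We add the three inequalities with weights $1$, $b$, and $1-b$, and divide by $ab$, to get
\[
\frac{\Lambda(a,b) + \Lambda(b,a)}{ab} \le 1 - \left( b - a + \frac{2a^2}{3b} \right) + \frac{1}{4m}.
\]
The term in parentheses equals $2 \, \E|aW - bW'|$. Therefore,
\begin{equation} \label{eq:pair}
m \, \E\,\kappa(aW,bW') + m \, \E\,\kappa(bW',aW) \le 1 - 2 \, \E|aW - bW'| + \frac{1}{4m}.
\end{equation}
If $a = 0$ the left-hand side vanishes and the right-hand side is positive. By symmetry, \eqref{eq:pair} holds for all $a, b \in [0,1]$.

The CDF of $aW$ is $\Rh_a$, and $R = \int \Rh_a \, \mu({\rm d}a)$ for a probability measure $\mu$ on $[0,1]$. Integration of \eqref{eq:pair} with respect to $\mu \otimes \mu$ gives $2m \, \E\,\kappa(P,P') \le 1 - 4J(R) + 1/(4m)$, and Lemma~\ref{le:exact} completes the proof.
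\end{proof}

The coefficient of $J(R)$ changes sign at $m = 2n$, and so we need both extremes of $J$. For $A \in [\frac12,1]$ let
\[
j_-(A) = \frac{1-A}{3} \qquad \mbox{and} \qquad j_+(A) = \frac{(1-A)(4A-1)}{3}.
\]
Then $0 \le j_- \le j_+ \le \frac{3}{16}$, with $j_-(1) = 0$ and $j_+(\frac58) = \frac3{16}$.

\begin{lemma} \label{le:J}
If\/ $R$ is concave with AUC equal to\/ $A$, and\/ $\delta = 2(1-A)$, then
\[
j_-(A) = J(\Rh_\delta) \le J(R) \le J(\Rv_\delta) = j_+(A).
\]
\end{lemma}

\begin{proof}
The equalities follow from $J(\Rh_\delta) = \delta/6$ and $J(\Rv_\delta) = \delta/2 - \delta^2/3$. If $S$ is an ROC curve with the same AUC as $R$, then for every $c \in [0,1]$
\[
J(S) - J(R) = \int_0^1 (R - S)(p) \, \big[ (R+S)(p) - (R+S)(c) \big] \dd p.
\]
The function $R - \Rh_\delta$ is nonnegative at zero, concave on $[0,\delta]$, and nonpositive on $[\delta,1]$. So it is nonnegative to the left of some $c$ and nonpositive to the right, and the integral is nonpositive. The function $R - \Rv_\delta$ is concave and vanishes at one. So it is nonpositive to the left of some $c$ and nonnegative to the right, and the integral is nonnegative.
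\end{proof}

\section{Minimax estimation} \label{sec:minimax}

From here on we write $\rho = 1/m + 1/n$. Unless stated otherwise, limits are taken as $\min\{m,n\} \to \infty$, with no condition on the ratio $m/n$.

\subsection{The minimax risk under concavity} \label{sec:concave}

Fix a closed interval $I \subseteq [\frac12,1]$ of positive length, and let $\cC_I$ be the class of the concave ROC curves with AUC in $I$. Define
\begin{equation} \label{eq:V}
V_{m,n}(I) = \frac{1}{2m} + \left( \frac1n - \frac2m \right) \times
\begin{cases}
\min_{A \in I} j_-(A) & \mbox{if } m \le 2n, \\
\max_{A \in I} j_+(A) & \mbox{if } m \ge 2n.
\end{cases}
\end{equation}
For $I = [\frac12,1]$ this is the right-hand side of \eqref{eq:main}. For every $A \in I$ we have $V_{m,n}(I) \ge (\frac12 - 2j_-(A))/m + j_-(A)/n$, and hence
\begin{equation} \label{eq:order}
V_{m,n}(I) \ge c_I \, \rho
\end{equation}
for a constant $c_I > 0$.

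The class $\cC$ is a closed convex subset of $L_2[0,1]$. The {\em concave minimum distance estimator}\/ $\RMD$ is the projection of $\hat R$ onto this set. Neither $\hat R$ nor $\RMD$ depends on $I$.

\begin{theorem} \label{thm:minimax}
For all\/ $m, n \ge 1$,
\[
r^*(\cC_I) \le r(\RMD;\cC_I) \le r(\hat R;\cC_I) \le V_{m,n}(I) + \frac{1}{8m^2}.
\]
Furthermore, $r^*(\cC_I) \sim V_{m,n}(I)$ as\/ $\min\{m,n\} \to \infty$. In particular, \eqref{eq:main} holds.
\end{theorem}

The lower bound rests on an information inequality, which involves the functional
\[
Q(R) = \int_0^1 p(1-p) \, R'(p)^2 \dd p.
\]
We prove it in Appendix~\ref{app:information}. As in the one-sample theory of Millar (1979), the idea is that a shape constraint does not bind near curves that satisfy it strictly.

\begin{lemma} \label{le:information}
If\/ $R_0$ is a concave, Lipschitz continuous ROC curve with\/ $R_0(0) = 0$ and AUC in the interior of\/ $I$, then
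\[
r^*(\cC_I) \ge \frac{Q(R_0)}{m} + \frac{J(R_0)}{n} - o(\rho).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Projection onto a closed convex set does not increase the distance to any of its members. So the upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{le:J}.

For the lower bound, let $R_{x,y}$ consist of the two line segments that join $(0,0)$, $(x,y)$, and $(1,1)$, where $0 < x < y < 1$. This curve is concave with AUC equal to $(1 + y - x)/2$, and
\begin{align*}
Q(R_{x,y}) & = y^2 \left( \frac12 - \frac x3 \right) + (1-y)^2 \left( \frac12 - \frac{1-x}{3} \right), \\
J(R_{x,y}) & = x \left( \frac y2 - \frac{y^2}{3} \right) + (1-x) \left( \frac{1-y}{2} - \frac{(1-y)^2}{3} \right).
\end{align*}
It follows that $Q + 2J = \frac12 y^2 + \frac12 (1-y)^2 + y(1-y) = \frac12$, whence
\begin{equation} \label{eq:two}
\frac{Q(R_{x,y})}{m} + \frac{J(R_{x,y})}{n} = \frac{1}{2m} + \left( \frac1n - \frac2m \right) J(R_{x,y}).
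\end{equation}
Take $A$ in the interior of $I$ and keep $y - x = 2A - 1$ fixed. Then $J(R_{x,y}) \to j_-(A)$ as $y \to 1$, and $J(R_{x,y}) \to j_+(A)$ as $x \to 0$. Given $\eta > 0$, we can thus fix two such curves, with AUC in the interior of $I$, whose values of $J$ are within $\eta$ of $\min_I j_-$ and $\max_I j_+$, respectively. For any $m$ and $n$, one of the two makes \eqref{eq:two} at least $V_{m,n}(I) - 2\eta\rho$. By Lemma~\ref{le:information}, $r^*(\cC_I) \ge V_{m,n}(I) - 2\eta\rho - o(\rho)$. As $\eta$ is arbitrary, the claim follows from \eqref{eq:order}.
\end{proof}

The least favorable curves in $\cC$ change abruptly at $m = 2n$. With fewer controls they lie near the curves $\Rh_\delta$ with $\delta$ small, and the first order risk does not depend on the number of cases. With more controls they lie near $\Rv_{3/4}(p) = (1 + 3p)/4$. Both shapes belong to the four-parameter beta family with straight edges of Gneiting and Vogel (2018).

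The theorem also gives a finite sample guarantee for parametric fits. If $R$ is concave and belongs to the fitted model, any minimum distance fit is within $2\|\hat R - R\|$ of $R$. Its risk is then at most four times the bound in Theorem~\ref{thm:upper}, with no regularity conditions on the model.

\subsection{Allocation of cases and controls} \label{sec:design}

The optimal ratio of cases to controls for estimating a point on an ROC curve depends on the unknown curve (Janes and Pepe 2006). The minimax criterion leads to a single number.

\begin{corollary} \label{cor:design}
Suppose that\/ $I$ meets\/ $[0.75, 0.90]$, as does\/ $I = [\frac12,1]$. As\/ $N \to \infty$,
\[
\min_{m + n = N} r^*(\cC_I) \sim \frac{3}{4N},
\]
and a sequence of allocations attains this value asymptotically if and only if\/ $m/n \to 2$.
\end{corollary}

\begin{proof}
We have $N V_{m,n}(I) = f(m/N)$ for a continuous function $f$ on $(0,1)$ with $f(\frac23) = \frac34$. For $j \in [0,\frac3{16}]$ the function $f_j(x) = (\frac12 - 2j)/x + j/(1-x)$ is strictly convex, with $f_j(\frac23) = \frac34$ and $f_j'(\frac23) = \frac{27}{2}(j - \frac1{12})$. Take $A \in I \cap [0.75,0.90]$, so that $j_-(A) \le \frac1{12} \le j_+(A)$. Since $f \ge f_{j_-(A)}$ on $(0,\frac23]$ and $f \ge f_{j_+(A)}$ on $[\frac23,1)$, the only minimizer of $f$ is $\frac23$.

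By Theorem~\ref{thm:minimax}, $N r^*(\cC_I) - f(m/N) \to 0$ uniformly for $m/N \in [\epsilon, 1-\epsilon]$. The minimax risk is nonincreasing in $m$ and in $n$. For the remaining allocations we may therefore raise the smaller sample size to $\lceil \epsilon N \rceil$, and \eqref{eq:order} gives $N r^*(\cC_I) \ge (1 - o(1)) \, c_I/\epsilon$. This excludes them if $\epsilon$ is small.
\end{proof}

For comparison, a balanced design has $r^*(\cC) \sim 1/N$, so that it needs one third more subjects for the same guarantee.

\subsection{The concave hull} \label{sec:hull}

The pool-adjacent-violators (PAV) algorithm turns $\hat R$ into its least concave majorant $\RPAV$, which is also the nonparametric maximum likelihood estimator under concavity (Lloyd 2002, Fawcett and Niculescu-Mizil 2007). Gneiting and Vogel (2018) ask whether the algorithm should be applied before a concave model is fitted. For the model $\cC$, the minimum distance fit is $\RPAV$ with this step and $\RMD$ without it. In the L\'evy metric the hull is never worse than $\hat R$ (Hajek and Kang 2022). For our criterion the step is harmful.

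\begin{theorem} \label{thm:hull}
As\/ $\min\{m,n\} \to \infty$,
\[
r(\RPAV;\cC) \ge (1 - o(1)) \, \max \left\{ \frac{7}{12m}, \ \frac{1}{4m} + \frac{1}{4n} \right\}.
\]
Consequently, the lower limit of\/ $r(\RPAV;\cC)/r^*(\cC)$ is at least\/ $7/6$, and it is at least\/ $3/2$ if\/ $m/n \to 2$.
\end{theorem}

The proof in Appendix~\ref{app:hull} draws on known facts about the concave majorant of Brownian motion.

\subsection{Unrestricted models} \label{sec:unrestricted}

We now drop concavity. The {\em beta family}\/ consists of the curves $B_{\alpha,\beta}$ with $\alpha, \beta > 0$, and the {\em binormal family}\/ of the curves $p \mapsto \Phi(\mu + \sigma \Phi^{-1}(p))$ with $\mu \ge 0$ and $\sigma > 0$, where $\Phi$ is the standard normal CDF. These models constrain the ROC curve only. In particular, the features need not be Gaussian. Consider the beta mixture
\[
\RB = \frac1n \sum_{j=1}^n B_{K_j + 1, \, m - K_j + 1}.
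\]
Up to the addition of one to each parameter, this is the mean of the Bayesian bootstrap ROC curve of Gu et al.~(2008).

\begin{theorem} \label{thm:unrestricted}
Let\/ $\cD$ be any class of ROC curves that contains the beta family or the binormal family. If\/ $m \to \infty$ and\/ $n/\sqrt m \to \infty$, then
\[
r^*(\cD) \sim r(\RB;\cD) \sim \frac{1}{2\sqrt{\pi m}}
\qquad \mbox{and} \qquad
r(\hat R;\cD) \sim \frac{1}{\sqrt{2\pi m}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:unrestricted}. In the worst case, either two-parameter family is as hard as the class of all ROC curves, up to and including the constant. Hence the parametric rate in the limit theorem of Gneiting and Vogel cannot be made uniform over the unrestricted models, whatever the estimator. The obstacle lies in steep S-shaped curves, which concavity excludes.

\subsection{Other norms} \label{sec:norms}

Among the $L_q$-norms $\|\cdot\|_q$, the $L_2$-norm is the strongest for which concavity secures the parametric rate. We read $1/\infty$ as zero.

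\begin{theorem} \label{thm:norms}
There is a universal constant\/ $c > 0$ such that, for all\/ $m, n \ge 1$ and\/ $q \in [1,\infty]$,
\[
c \left( n^{-1/2} + m^{-1/\max\{q,2\}} \right)
\le \inf_T \sup_{(F_0,F_1) \,:\, R \in \cC} \E \, \|T - R\|_q
\le 2n^{-1/2} + m^{-1/\max\{q,2\}}.
\]
The upper bound holds for\/ $T = \hat R$.
\end{theorem}

We give the proof in Appendix~\ref{app:norms}.

\section{Discussion} \label{sec:discussion}

Concavity is usually demanded of ROC curves on decision theoretic grounds. Our results add a statistical reason. For samples of comparable size, it lowers the minimax risk from order $m^{-1/2}$ to order $m^{-1}$, which the unrestricted beta and binormal models fail to do. Moreover, the minimum distance principle, applied to the class of all concave curves, cannot be improved to first order in the worst case. This holds for every fixed range of AUC values simultaneously.

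The continuity of $F_0$ and $F_1$ is a matter of convenience. If ties are broken at random, the placement value of $x$ becomes $1 - F_0(x) + W(F_0(x) - F_0(x-))$, with an independent standard uniform $W$. It is uniform for controls, and for cases its CDF is the linearly interpolated ROC curve. So the upper bounds carry over to discrete and ordinal features.

Minimax statements concern the worst case, and they leave room for gains at particular curves or within smaller models. We have not determined the minimax constant for the concave members of the beta family. Theorem~\ref{thm:hull} is a lower bound only, and it does not address the use of the PAV algorithm ahead of a parametric fit. The size of the second order term in Theorem~\ref{thm:minimax} also remains open.

\appendix

\section{Appendix: Proofs} \label{app}

We write $\cU(a,b)$ for the uniform distribution on $(a,b)$. The curves $\Rh_\delta$ and $\Rv_\delta$ are realized, respectively, by
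\begin{align}
F_0 & = \delta \, \cU(0,1) + (1-\delta) \, \cU(-1,0), & F_1 & = \cU(0,1), \label{eq:h} \\
F_0 & = \cU(0,1), & F_1 & = \delta \, \cU(0,1) + (1-\delta) \, \cU(1,2). \label{eq:v}
\end{align}

\subsection{The information inequality} \label{app:information}

\begin{proof}[Proof of Lemma~\ref{le:information}]
We first treat a polygon $S$ with vertices $(x_i,y_i)$, where $0 = x_0 < \cdots < x_k = 1$ and $0 = y_0 < \cdots < y_k = 1$. Let $\Delta x_i = x_i - x_{i-1}$ and $\Delta y_i = y_i - y_{i-1}$. Suppose that the slopes $s_i = \Delta y_i / \Delta x_i$ decrease strictly, and that the AUC is in the interior of $I$. We claim that
\begin{equation} \label{eq:polygon}
r^*(\cC_I) \ge \frac{Q(S)}{m} + \frac{J(S)}{n} - \frac{\rho}{6} \max_i \Delta y_i - o(\rho).
\end{equation}

Regard the interior vertices as a parameter $\theta = (x,y) \in \mathbb{R}^{2(k-1)}$, with value $\theta_0$ at $S$. On a small closed ball around $\theta_0$ the stated properties persist. Let $F_{0,\theta}$ and $F_{1,\theta}$ spread the masses $\Delta x_i$ and $\Delta y_i$ uniformly over $(-i,1-i)$. Their ROC curve is the polygon $R_\theta \in \cC_I$. Each sample comes from a full exponential family in which $x$, or $y$, is the mean of the sufficient statistic $(\one\{X > -i\})_{i=1}^{k-1}$. The Fisher information of the data is therefore
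\[
\cI(\theta) = \begin{pmatrix} m \, \Sigma(x)^{-1} & 0 \\ 0 & n \, \Sigma(y)^{-1} \end{pmatrix},
\qquad \mbox{where} \quad \Sigma(x)_{il} = \min\{x_i,x_l\} - x_i x_l.
\]
The map $\theta \mapsto R_\theta(p)$ is Lipschitz on the ball, uniformly in $p$. If $p = (1-t) x_{i-1} + t x_i$ with $t \in (0,1)$ at $\theta_0$, the map is continuously differentiable near $\theta_0$, and its gradient at $\theta_0$ is
\[
g(p) = \begin{pmatrix} -s_i w \\ w \end{pmatrix}, \qquad \mbox{where} \quad w = (1-t) \, e_{i-1} + t \, e_i.
\]
Here $e_1, \ldots, e_{k-1}$ are the unit vectors in $\mathbb{R}^{k-1}$ and $e_0 = e_k = 0$.

Give $\theta$ a smooth prior density that is supported within a small distance $\epsilon$ of $\theta_0$ and has a finite information matrix $\cI_\epsilon$. Let $\ell$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the data. Then $\E\,\ell\ell^\top = \E\,\cI(\theta) + \cI_\epsilon$, and integration by parts gives $\E[(T(p) - R_\theta(p)) \, \ell] = \E\,\nabla R_\theta(p)$ for every estimator $T$. On expanding $\E(T(p) - R_\theta(p) - c^\top \ell)^2 \ge 0$ we obtain the van Trees inequality (Gill and Levit 1995) in the form
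\[
\E(T(p) - R_\theta(p))^2 \ge 2 c^\top \E\,\nabla R_\theta(p) - c^\top \big( \E\,\cI(\theta) + \cI_\epsilon \big) c
\]
for every vector $c$. We choose $c = \cI(\theta_0)^{-1} g(p)$. With a constant $C$ that depends on $S$ only, the block structure gives $|c| \le C\rho$ and $|c^\top (\E\,\cI(\theta) - \cI(\theta_0)) c| \le C\epsilon\rho$. By dominated convergence, $\int_0^1 |\E\,\nabla R_\theta(p) - g(p)| \dd p \to 0$ as $\epsilon \to 0$. Integration over $p$ yields
\[
r^*(\cC_I) \ge \int_0^1 g(p)^\top \cI(\theta_0)^{-1} g(p) \dd p - \omega(\epsilon) \, \rho - C_\epsilon \, \rho^2,
\]
where $\omega(\epsilon)$ and $C_\epsilon$ do not depend on $m$ and $n$, and $\omega(\epsilon) \to 0$ as $\epsilon \to 0$. At $\theta_0$ we have
\[
w^\top \Sigma(x) w = p(1-p) - t(1-t) \Delta x_i, \qquad
w^\top \Sigma(y) w = S(p)(1 - S(p)) - t(1-t) \Delta y_i,
\]
and so the integral equals
\[
\frac1m \Big( Q(S) - \frac16 \sum_i (\Delta y_i)^2 \Big) + \frac1n \Big( J(S) - \frac16 \sum_i \Delta x_i \, \Delta y_i \Big).
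\]
Both sums are at most $\max_i \Delta y_i$. As $\epsilon$ is arbitrary, \eqref{eq:polygon} follows.

Finally, let $S_k$ be the polygon that interpolates $(1 - 1/k) R_0(p) + (2p - p^2)/k$ at the points $i/k$. Its slopes are positive, strictly decreasing, and bounded uniformly in $k$. As $k \to \infty$ we have $S_k \to R_0$ uniformly, $S_k' \to R_0'$ almost everywhere, and $\max_i \Delta y_i \to 0$. Hence the AUC, $Q$, and $J$ of $S_k$ converge to those of $R_0$. The lemma follows on applying \eqref{eq:polygon} to $S_k$ for arbitrarily large fixed $k$.
\end{proof}

\subsection{The risk of the concave hull} \label{app:hull}

Let $Y$ be a standard Brownian motion and $\bar Y$ its least concave majorant on $[0,\infty)$. Ouaki and Pitman (2022, Proposition 1.2 and the display after (1.1)), building on Groeneboom (1983), show that $(\bar Y(1), \bar Y(1) - Y(1))$ has density $4xy(x+y)\varphi(x+y)$ for $x, y > 0$, where $\varphi = \Phi'$. Hence
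\[
\E \, \bar Y(1)^2 = 4 \int_0^\infty z^6 \varphi(z) \dd z \int_0^1 u^3 (1-u) \dd u = \frac32.
\]
The transformation $B(t) = (1-t) \, Y(t/(1-t))$ yields a Brownian bridge and maps affine majorants to affine majorants. So the least concave majorant of $B$ is $\bar B(t) = (1-t) \, \bar Y(t/(1-t))$. By Brownian scaling, $\E \, \bar B(t)^2 = \frac32 \, t(1-t)$, and therefore
\begin{equation} \label{eq:quarter}
\E \, \|\bar B\|^2 = \tfrac14.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
It suffices to consider sequences along which $1/(m\rho)$ converges to some $\tau \in [0,1]$. Fix $\delta \in (0,1]$ and sample from \eqref{eq:h}. Let $M$ be the number of controls in $(0,1)$, which is binomial with parameters $m$ and $\delta$, and let $\hat\delta = M/m$. Given $M \ge 1$, these controls and the cases are independent samples from $\cU(0,1)$. If $\hat S$ is their empirical ROC curve and $\bar S$ is its least concave majorant, then $\RPAV(p) = \bar S(\min\{p/\hat\delta, 1\})$. Thus, for fixed $p \in (0,\delta)$ and with probability tending to one,
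\[
\RPAV(p) - \Rh_\delta(p) = \big( \bar S(p/\hat\delta) - p/\hat\delta \, \big) + p \, \big( 1/\hat\delta - 1/\delta \big).
\]

By Donsker's theorem for the uniform empirical and quantile processes, $(1/M + 1/n)^{-1/2} (\hat S(t) - t)$ converges weakly to $B(t)$ in the uniform norm, along any deterministic sizes $M, n \to \infty$. The majorant operator is a contraction in this norm, and it commutes with positive scaling and with the addition of affine functions. So the same convergence holds with $\bar S$ and $\bar B$ in place of $\hat S$ and $B$; see Beare and Fang (2017) for general results of this type. Conditioning on $M$ and applying the central limit theorem to $\hat\delta$, we find that $\rho^{-1/2} (\RPAV(p) - \Rh_\delta(p))$ converges in distribution to
\[
\left( \frac\tau\delta + 1 - \tau \right)^{1/2} \bar B(p/\delta) + p \left( \frac{\tau(1-\delta)}{\delta^3} \right)^{1/2} \xi,
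\]
where $\xi$ is standard normal and independent of $\bar B$. By Fatou's lemma and \eqref{eq:quarter},
\[
\liminf \, \frac{r(\RPAV;\cC)}{\rho} \ge \frac{\tau + (1-\tau)\delta}{4} + \frac{\tau(1-\delta)}{3}.
\]
The right-hand side equals $1/4$ at $\delta = 1$ and tends to $7\tau/12$ as $\delta \to 0$, which proves the first claim. The second follows from \eqref{eq:main}, since $\frac{7}{12m} = \frac76 \cdot \frac1{2m}$ and $\frac1{4m} + \frac1{4n} \ge \frac43 (\frac1{8m} + \frac3{16n})$, while $\frac1{4m} + \frac1{4n} = \frac32 \cdot \frac1{2m}$ if $m = 2n$.
\end{proof}

\subsection{The minimax risk without concavity} \label{app:unrestricted}

Let $K$ be binomial with parameters $m$ and $\delta$. Given $K$, let $Z$ and $Z'$ be independent with CDF $B_{K+1,m-K+1}$. Their conditional mean is $\nu = (K+1)/(m+2)$, and their conditional variance is $\nu(1-\nu)/(m+3)$. Since $|\E\,\nu - \delta| \le 1/m$, it follows that
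\begin{equation} \label{eq:moment}
m \, \E(Z - \delta)^2 \le 2\delta(1-\delta) + 2/m.
\end{equation}
Let $\delta = \delta_m$ converge to $\delta_0 \in [0,1]$, and put $\sigma^2 = \delta_0(1-\delta_0)$. Then
\begin{equation} \label{eq:clt}
\sqrt m \, \big( K/m - \delta_m, \ Z - K/m, \ Z' - K/m \big) \to \sigma \, (\xi_1, \xi_2, \xi_3)
\end{equation}
in distribution, where the $\xi_i$ are independent and standard normal. For $\sigma > 0$ this follows from the normal approximations to the binomial and the beta distribution, and for $\sigma = 0$ from \eqref{eq:moment} and the variance of $K$. Second moments are bounded, and so first absolute moments converge. In view of \eqref{eq:energy},
\begin{align*}
\sqrt m \ \E \, \|B_{K+1,m-K+1} - \one_{[\delta_m,1]}\|^2
& = \sqrt m \, \big( \E|Z - \delta_m| - \tfrac12 \E|Z - Z'| \big) \to \sigma/\sqrt\pi, \\
\sqrt m \ \E \, \|\one_{[K/m,1]} - \one_{[\delta_m,1]}\|^2
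& = \sqrt m \ \E|K/m - \delta_m| \to \sigma \sqrt{2/\pi}.
\end{align*}
As $[0,1]$ is compact and $\sigma \le \frac12$, we conclude that
\begin{equation} \label{eq:sup}
\sup_\delta \, \E \, \|B_{K+1,m-K+1} - \one_{[\delta,1]}\|^2 \sim \frac{1}{2\sqrt{\pi m}},
\qquad
\sup_\delta \, \E \, \|\one_{[K/m,1]} - \one_{[\delta,1]}\|^2 \sim \frac{1}{\sqrt{2\pi m}},
\end{equation}
and that $\delta = \frac12$ attains both values asymptotically.

\begin{proof}[Proof of Theorem~\ref{thm:unrestricted}]
{\em Upper bounds.} Both $\RB$ and $\hat R$ have the form $T = n^{-1} \sum_j H_{K_j}$, with $H_k = B_{k+1,m-k+1}$ and $H_k = \one_{[k/m,1]}$, respectively. Given the controls, the summands are independent and identically distributed with values in $[0,1]$. So the conditional variance of $T(p)$ is at most $1/(4n)$. The conditional bias is
\[
\int_{[0,1]} \big( H_{mG(\delta)} - \one_{[\delta,1]} \big) \dd R(\delta).
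\]
By Jensen's inequality, for every ROC curve $R$,
\[
\E \, \|T - R\|^2 \le \frac{1}{4n} + \sup_\delta \, \E \, \|H_{mG(\delta)} - \one_{[\delta,1]}\|^2.
\]
The upper bounds follow from \eqref{eq:sup}, because $1/n = o(m^{-1/2})$.

{\em Reduction to steps.} In the {\em step model}\/ with parameter $\delta \in (0,\frac12]$, let
\[
F_0 = \delta \, \cU(2,3) + (1-\delta) \, \cU(0,1) \qquad \mbox{and} \qquad F_1 = \cU(1,2),
\]
so that the ROC curve is $\one_{[\delta,1]}$. We claim that the risk of any estimator $T$ in this model is at most $r(T;\cD)$.

Let $0 < \epsilon < \delta$. The class $\cD$ contains a continuous, strictly increasing curve $S$ with $S(0) = 0$, $S(\delta - \epsilon) \le \epsilon$, and $S(\delta + \epsilon) \ge 1 - \epsilon$. Indeed, we can take $B_{t\delta, t(1-\delta)}$ or $p \mapsto \Phi(t\,\Phi^{-1}(p) - t\,\Phi^{-1}(\delta))$ with $t$ large. Let $h : [0,1] \to [0,3]$ be the decreasing bijection that maps $[0,\delta-\epsilon]$ affinely onto $[2,3]$, maps $[\delta+\epsilon,1]$ affinely onto $[0,1]$, and is an affine function of $S$ in between. Generate controls as $h(U)$ and cases as $h(P)$, where $U$ is uniform and $P$ has CDF $S$. These distributions are continuous and have ROC curve $S$. Each is within $2\epsilon$ of its counterpart in the step model in total variation, and $\|S - \one_{[\delta,1]}\|_1 \le 3\epsilon$. Thus the risks of $T$ in the two models differ by at most $2\epsilon(m+n) + 6\epsilon$. Letting $\epsilon \to 0$ with $m$ and $n$ fixed proves the claim.

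{\em Lower bounds.} In the step model let $K$ be the number of controls in $(2,3)$. Then $\hat R = \one_{[K/m,1]}$, and the choice $\delta = \frac12$ gives the lower bound for $r(\hat R;\cD)$.

For a general estimator, give $\delta$ the uniform prior on $(a,\frac12)$, where $0 < a < \frac12$. The likelihood is proportional to $\delta^K (1-\delta)^{m-K}$, so the posterior is the beta distribution with parameters $K+1$ and $m-K+1$, conditioned on $(a,\frac12)$. The Bayes risk is the expected integral over $p$ of the posterior variance of $\one\{\delta \le p\}$. This equals $\frac12 \E|\tilde Z - \tilde Z'|$, where $\tilde Z$ and $\tilde Z'$ are conditionally independent draws from the posterior. For a fixed true $\delta \in (a,\frac12)$, the beta probability of $(a,\frac12)$ tends to one in probability. Hence \eqref{eq:clt} holds for $\tilde Z$ and $\tilde Z'$ as well, and Fatou's lemma gives
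\[
\liminf \sqrt m \ r^*(\cD) \ge \frac{1}{\frac12 - a} \int_a^{1/2} \sqrt{\frac{\delta(1-\delta)}{\pi}} \dd\delta.
\]
The right-hand side tends to $1/(2\sqrt\pi)$ as $a \to \frac12$.
\end{proof}

\subsection{Rates in other norms} \label{app:norms}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Let $\bar R$ be the conditional expectation of $\hat R$ given the controls, which does not depend on $n$. Conditionally, $\hat R$ is the empirical CDF of $n$ independent draws from $\bar R$. The probability that $\|\hat R - \bar R\|_\infty > t$ is therefore at most $2e^{-2nt^2}$ (Dvoretzky et al.~1956, Massart 1990), whence $\E \, \|\hat R - \bar R\|_\infty \le 2n^{-1/2}$. By Jensen's inequality, $\E \, \|\bar R - R\|^2 \le \E \, \|\hat R - R\|^2$ for every $n$. Letting $n \to \infty$ in Theorem~\ref{thm:upper} gives $\E \, \|\bar R - R\|^2 \le 1/m$. As $|\bar R - R| \le 1$, it follows that $\E \, \|\bar R - R\|_q \le m^{-1/\max\{q,2\}}$, and the upper bound is proved.

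For the lower bound we use Le Cam's two-point method. If two models have curves $R$ and $S$, and their data distributions are within $\frac12$ in total variation, then every estimator has expected error at least $\|R - S\|_q/4$ in one of them.

First take \eqref{eq:h} with $\delta = 1/(4m)$ and $\delta = 1/(2m)$. The total variation distance is at most $\frac14$. The curves differ by at least $\frac14$ on $[1/(8m), 1/(4m)]$, and so their $L_q$-distance is at least $m^{-1/q}/32$. Next take \eqref{eq:h} with $\delta = \frac12$ and $\delta = \frac12 + 1/(4\sqrt m)$. The Kullback--Leibler divergence of the second data distribution from the first is at most $\frac14$, and so the total variation distance is less than $\frac12$ by Pinsker's inequality. The $L_1$-distance of the curves is $1/(8\sqrt m)$. Finally, the same argument for \eqref{eq:v}, with $n$ in place of $m$, gives an $L_1$-distance of $1/(8\sqrt n)$. Since $\|\cdot\|_q \ge \|\cdot\|_1$, the three bounds together prove the claim.
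\end{proof}

\section*{References}

\begin{list}{}{\leftmargin 7mm \itemindent -7mm \itemsep 0mm}

\item Baringhaus, L.~and Franz, C.~(2004). On a new multivariate two-sample test. {\em Journal of Multivariate Analysis}, {\bf 88}, 190--206.

\item Beare, B.~K.~and Fang, Z.~(2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. {\em Electronic Journal of Statistics}, {\bf 11}, 3841--3870.

\item Beare, B.~K.~and Kaji, T.~(2026). Convergence in distribution of the P-P process in $L^1[0,1]$. Preprint, arXiv:2601.18390.

\item Dvoretzky, A., Kiefer, J.~and Wolfowitz, J.~(1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. {\em Annals of Mathematical Statistics}, {\bf 27}, 642--669.

\item Fawcett, T.~and Niculescu-Mizil, A.~(2007). PAV and the ROC convex hull. {\em Machine Learning}, {\bf 68}, 97--106.

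\item Gill, R.~D.~and Levit, B.~Y.~(1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. {\em Bernoulli}, {\bf 1}, 59--79.

\item Gneiting, T.~and Raftery, A.~E.~(2007). Strictly proper scoring rules, prediction, and estimation. {\em Journal of the American Statistical Association}, {\bf 102}, 359--378.

\item Gneiting, T.~and Vogel, P.~(2018). Receiver operating characteristic (ROC) curves. Preprint, arXiv:1809.04808.

\item Gneiting, T.~and Vogel, P.~(2022). Receiver operating characteristic (ROC) curves: Equivalences, beta model, and minimum distance estimation. {\em Machine Learning}, {\bf 111}, 2147--2159.

\item Groeneboom, P.~(1983). The concave majorant of Brownian motion. {\em Annals of Probability}, {\bf 11}, 1016--1027.

\item Gu, J., Ghosal, S.~and Roy, A.~(2008). Bayesian bootstrap estimation of ROC curve. {\em Statistics in Medicine}, {\bf 27}, 5407--5420.

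\item Hajek, B.~and Kang, X.~(2022). Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. Preprint, arXiv:2202.01956.

\item Hsieh, F.~and Turnbull, B.~W.~(1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. {\em Annals of Statistics}, {\bf 24}, 25--40.

\item Hu, D., Yuan, M., Yu, T.~and Li, P.~(2022). Statistical inference for the two-sample problem under likelihood ratio ordering, with application to the ROC curve estimation. Preprint, arXiv:2205.00505.

\item Janes, H.~and Pepe, M.~(2006). The optimal ratio of cases to controls for estimating the classification accuracy of a biomarker. {\em Biostatistics}, {\bf 7}, 456--468.

\item Kiefer, J.~and Wolfowitz, J.~(1976). Asymptotically minimax estimation of concave and convex distribution functions. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, {\bf 34}, 73--85.

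\item Lloyd, C.~J.~(2002). Estimation of a convex ROC curve. {\em Statistics \& Probability Letters}, {\bf 59}, 99--111.

\item Massart, P.~(1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Annals of Probability}, {\bf 18}, 1269--1283.

\item Millar, P.~W.~(1979). Asymptotic minimax theorems for the sample distribution function. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, {\bf 48}, 233--252.

\item Ouaki, M.~and Pitman, J.~(2022). Markovian structure in the concave majorant of Brownian motion. Preprint, arXiv:2105.11042.

\item Pepe, M.~S.~(2003). {\em The Statistical Evaluation of Medical Tests for Classification and Prediction}. Oxford University Press, Oxford.

\end{list}

\end{document}
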